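# The Price of Negative Dependence in Fair Set Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-fair kidney exchange can be cleared by rounding a fractional $k$-set packing. Negative dependence among the rounded variables would make fairness of the realized packing easy to certify, but the known rounding algorithms create positive correlations. We determine how far the fractional solution must be scaled down for a negatively associated rounding to exist. If sets have at most $k\ge2$ elements and each element lies in at most $f\ge2$ sets, the worst-case factor is exactly
$$\alpha_{k,f}=\Big(1-\frac1f\Big)\frac{k^k}{(k-1)^{k-1}}<ek .$$
A linear-time rounding algorithm attains this factor, and its output also satisfies negative regression. For each individual instance, a negatively associated lottery with given marginals exists if and only if the marginals satisfy Shearer's condition for the Lovász Local Lemma. As an application, we obtain an $\alpha_{k,f}$-approximation for fair $k$-set packing with $c$ groups. It is exactly proportional in expectation, and it is nearly proportional ex post once every group has fractional coverage at least a large constant times $k^2\log(2c)$.

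## 1 Introduction

A kidney exchange selects disjoint short cycles of patient-donor pairs, which makes its clearing problem an instance of $k$-set packing. Maximizing the number of transplants can leave hard-to-match groups behind. [Duppala *et al.*, 2023] therefore let a policymaker prescribe the share of each group, and ask for a lottery over packings that respects these shares.

Their problem is called FAIRSP. The input consists of a universe $\mathcal U=[n]$, sets $S_1,\dots,S_m$ of size at most $k$ with weights $w_i\ge0$, a coloring of $\mathcal U$ with $c$ colors, and a probability vector $\vec p$ on the colors. A *packing* is a set $M\subseteq[m]$ of indices of pairwise disjoint sets. For a random packing $M$, let $Z_i$ indicate that $i\in M$, let $N_\ell$ count the covered elements of color $\ell$, and put $N=\sum_\ell N_\ell$. The goal is to maximize the expected weight subject to $\mathbb E[N]>0$ and $\mathbb E[N_\ell]=p_\ell\,\mathbb E[N]$ for all $\ell$.

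An exchange draws only one packing from the lottery, so each $N_\ell$ should also be close to its mean. [Duppala *et al.*, 2023] point out the obstacle. Their variables $Z_i$ have correlations of both signs, so Chernoff bounds for negatively correlated variables do not apply. They use concentration of polynomials instead, at the cost of an $O(ck^2)$ approximation factor and assumptions on the frequencies and on $\vec p$.

Are the positive correlations necessary? If marginals must be preserved exactly, they are. Take $S_1=\{1,2\}$, $S_2=\{2,3\}$ and $S_3=\{3,4\}$, each with marginal $1/2$. Elements 2 and 3 are then always covered, so $Z_1=1-Z_2=Z_3$.

**Observation 1.** *Even on a path with three edges, preserving marginals can force two variables to be perfectly positively correlated.*

However, rounding algorithms for set packing already divide the marginals by about $k$, and dividing all marginals by the same number preserves proportionality. We therefore ask for the smallest scaling factor at which all of the $Z_i$ can be made negatively dependent. We call it the *price of negative dependence*. We determine it exactly for negative association and for negative regression.

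## 2 Related Work

LP rounding for $k$-set packing achieves a factor of about $k$ [Brubach *et al.*, 2019; Anegg *et al.*, 2021]. For FAIRSP, [Duppala *et al.*, 2023] give two algorithms. FAIRSAMPLE has factor $k+\epsilon_k$ and is approximately fair in expectation. FAIRELIMINATE has factor $O(ck^2)$ and is fair ex post up to a constant, provided that $f=o(n/(k^6c^4))$, $p_\ell=\Theta(1/c)$ and the LP solution is large.

Negative dependence is well understood for simpler constraints. Under a cardinality constraint, rounding two coordinates at a time [Deville and Tillé, 1998; Srinivasan, 2001] in a fixed order gives negative association [Dubhashi *et al.*, 2007]. For matroids, such steps give negative correlation in the sense of [Panconesi and Srinivasan, 1997]; see [Chekuri *et al.*, 2010]. For bipartite matchings, [Gandhi *et al.*, 2006] obtain negative correlation among the edges at one vertex. [Chekuri *et al.*, 2011] obtain concentration for slightly scaled matchings without negative dependence. [Qiu and Singla, 2022] give several applications for set systems that admit negatively dependent rounding.

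The distribution that we sample was introduced by [Shearer, 1985] as the extremal example for the Local Lemma; see also [Scott and Sokal, 2005; Holroyd and Liggett, 2016]. It is defined by alternating sums, and direct constructions are known for special graphs such as regular trees and powers of a path [Temmel, 2014]. The sums can be approximated in the interior of Shearer's region, in polynomial time for bounded degree and constant slack [Harvey *et al.*, 2018].

The closest earlier use of this distribution is by [Hajiaghayi *et al.*, 2026], who round fractional matchings in graphs whose fractional degrees are bounded by a constant below $1/4$. The preprint [arXiv:2612.27898] compares that rounding with independent rounding for submodular objectives and samples it through a recursion on vertex deletions. We treat every $k$, sample exactly in linear time at the threshold itself, and show that no other negatively associated distribution does better.

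## 3 Preliminaries and Main Contributions

**Parameters.** Throughout, $k,f\ge2$. Every set has at most $k$ elements, and every element lies in at most $f$ sets. A *fractional packing* is a vector $y\in[0,1]^m$ with $\sum_{i:u\in S_i}y_i\le1$ for each $u\in\mathcal U$. A *rounding of $y$ with factor $\beta$* is a random packing with marginals $\Pr[i\in M]=y_i/\beta$.

**Fairness.** We use the two notions of [Duppala *et al.*, 2023], with all $p_\ell>0$. A lottery satisfies *randomized fairness* (RF) with factor $\gamma$ if $\mathbb E[N_\ell]/\mathbb E[N_{\ell'}]\le\gamma p_\ell/p_{\ell'}$ for all colors $\ell,\ell'$. It satisfies *strongly randomized fairness* (SRF) with factor $\gamma$ if, with probability at least $0.99$, we have $N_\ell/N_{\ell'}\le\gamma p_\ell/p_{\ell'}$ for all $\ell,\ell'$ at once.

**Negative dependence.** We consider three properties of a random set $M\subseteq[m]$.

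- *Negative association* (NA) [Joag-Dev and Proschan, 1983]: $\mathbb E[\varphi(M)\psi(M)]\le\mathbb E[\varphi(M)]\,\mathbb E[\psi(M)]$ whenever $\varphi$ and $\psi$ are nondecreasing and depend on disjoint sets of coordinates.
- *Negative regression* (NR): if $\psi$ is nondecreasing and ignores the coordinates in $A$, then $\mathbb E[\psi(M)\mid M\cap A=T]$ is nonincreasing in $T$, over those $T$ for which it is defined.
- *Weak repulsion* (WR): for all $A$ and all $i\notin A$,
$$\Pr[i\in M,\ M\cap A=\varnothing]\ \ge\ \Pr[i\in M]\,\Pr[M\cap A=\varnothing].$$

Both NA and NR imply WR, by taking $\psi$ to be the indicator of $M\cap A\ne\varnothing$. So does the weak negative regression of [Qiu and Singla, 2022]. Our algorithm achieves NA and NR together, while our matching lower bound assumes only WR.

**Two-coordinate rounding.** A *two-coordinate process* starts at a vector in $[0,1]^m$ and makes a bounded number of steps within $[0,1]^m$. Each step picks at most two coordinates, possibly depending on the past, and changes them at random while preserving their conditional expectations. The process must end at the indicator vector of a packing. This is the usual way to obtain negative correlation.

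**Shearer's region.** The *conflict graph* $G$ on $[m]$ joins two indices when their sets intersect. Packings are its independent sets. Let $\Gamma[T]$ consist of $T$ and its neighbors, and write $x^T=\prod_{i\in T}x_i$. For $x\in[0,1]^m$ and $A\subseteq[m]$, define
$$Q_x(A)=\sum_{T\subseteq A\text{ independent}}(-1)^{|T|}x^T .$$
Separating the terms that contain a given $i\in A$ gives
$$Q_x(A)=Q_x(A-i)-x_i\,Q_x(A\setminus\Gamma[i]).\tag{1}$$
The (closed) *Shearer region* $\mathcal R(G)$ consists of the vectors $x\in[0,1]^m$ with $Q_x(A)\ge0$ for all $A$. A random independent set $M$ has the *Shearer law* $\mu_{G,x}$ if
$$\Pr[T\subseteq M]=x^T\qquad\text{for every independent set }T.\tag{2}$$

**Lemma 1** ([Shearer, 1985]). *The law $\mu_{G,x}$ exists if and only if $x\in\mathcal R(G)$, and it is then unique.*

*Proof.* By inclusion-exclusion, (2) determines the law and gives $\Pr[M\cap A=\varnothing]=Q_x(A)$. Conversely, let $x\in\mathcal R(G)$. Give each independent set $T$ the nonnegative mass
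$$x^TQ_x([m]\setminus\Gamma[T])=\sum_{T'\supseteq T\text{ independent}}(-1)^{|T'\setminus T|}x^{T'}.$$
Möbius inversion yields (2), and the case $T=\varnothing$ shows that the total mass is 1. □

### 3.1 Main Contributions

Our first result is a rounding algorithm called RELAY. Its running time counts arithmetic operations and random draws.

**Theorem 1.** *Given a fractional packing $y$,* RELAY *runs in time $O(n+m+\sum_i|S_i|)$ and returns a packing $M$ such that*
$$\Pr[T\subseteq M]=\prod_{i\in T}\frac{y_i}{\alpha_{k,f}}\qquad\text{for every packing }T.$$
*The output is a rounding of $y$ with factor $\alpha_{k,f}$, and it satisfies both NA and NR.*

Thus pairwise disjoint sets are selected fully independently, and intersecting sets are never selected together. The factor is below $4$ for matchings and below $27/4$ for exchanges with cycles of length at most three.

Next we describe the achievable marginals on every instance.

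**Theorem 2.** *For any graph $G$ on $[m]$ and any $x\in[0,1]^m$, the following are equivalent.*

1. *Some random independent set with marginals $x$ satisfies both NA and NR.*
2. *Some random independent set with marginals $x$ satisfies WR.*
3. *$x\in\mathcal R(G)$.*

This characterization shows that RELAY is optimal for all $k$ and $f$.

**Theorem 3.** *For all $k,f\ge2$ and $1\le\beta<\alpha_{k,f}$, there is a set system with these parameters and a fractional packing $y$ with the following properties.*

1. *No random packing with marginals at least $y/\beta$ satisfies WR.*
2. *No two-coordinate process starts at $y/\beta$.*
3. *With unit weights, one color per element and a suitable $\vec p$, every feasible* FAIRSP *lottery that satisfies WR has expected weight less than $\mathrm{OPT}/\beta$. Here $\mathrm{OPT}$ is the value of the best unrestricted lottery.*

For FAIRSP, we apply RELAY to a nonzero optimal solution $y^*$ of LP (3) below. Let $L=\sum_i|S_i|y_i^*$ be its fractional coverage.

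**Theorem 4.** *On every feasible* FAIRSP *instance with all $p_\ell>0$, this algorithm has approximation factor $\alpha_{k,f}$ and satisfies RF with $\gamma=1$. For $0<\delta<1$, it satisfies SRF with $\gamma=(1+\delta)/(1-\delta)$ whenever*
$$\min_\ell p_\ell L\ \ge\ 3k\,\alpha_{k,f}\,\delta^{-2}\ln(200c).$$

**Remark 1.** Compared with FAIRELIMINATE, the approximation factor falls from $O(ck^2)$ to less than $ek$, and $\gamma$ tends to 1 as the coverage grows. The frequencies are unrestricted, and $\vec p$ enters only through the displayed condition. We do not claim that $\alpha_{k,f}$ is the best factor for SRF alone, since concentration can hold without negative dependence.

Section 5.3 treats two other notions. The Rayleigh property has no finite price. Pairwise negative correlation has price more than $1.2k$ for large $k$ and unrestricted $f$. In that regime, positive correlations are unavoidable at the factor of FAIRSAMPLE.

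## 4 Randomized Algorithms

Let $v_{i\ell}$ be the number of elements of color $\ell$ in $S_i$. The relaxation of [Duppala *et al.*, 2023] is
$$\max\Big\{\sum_iw_iy_i\ :\ y\text{ is a fractional packing},\ \ \sum_iv_{i\ell}y_i=p_\ell\sum_i|S_i|y_i\ \text{ for all }\ell\Big\}.\tag{3}$$
The marginals of any feasible lottery satisfy these constraints, so the LP value is at least $\mathrm{OPT}$.

**Algorithmic challenges and techniques.** Sampling sets and then deleting conflicts creates positive correlation, because two disjoint sets both benefit when a common neighbor is absent. The Shearer law has no such correlation, but its conditional probabilities are ratios of exponentially long alternating sums.

We avoid computing these sums. Suppose that a rounding step preserves expectations and changes only sets containing one common element. A packing $T$ has at most one such set, so the step also preserves the expectation of $x^T$. Any sequence of such steps that removes all conflicts therefore samples the Shearer law, provided that no coordinate exceeds 1. The task is to choose the steps so that this bound holds on every execution.

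### 4.1 RELAY for Exact Sampling

Write $\alpha=\alpha_{k,f}$. Call $i$ *live* if its current value $x_i$ is positive. RELAY processes each element once and maintains at most one distinguished live set, the *holder* $h$.

**Algorithm 1** RELAY

**Require:** A fractional packing $y$.

1. For all $i$, set $x_i\leftarrow y_i/\alpha$ and $r_i\leftarrow\frac1k\big(y_i+\frac1{f(f-1)}\big)$. Initially there is no holder.
2. While some element is unprocessed, repeat Steps 3–7.
3. If there is a holder $h$ and $S_h$ has an unprocessed element, let $u$ be such an element. Otherwise release the holder, if any, without changing its value, and let $u$ be any unprocessed element.
4. Let $J$ be the set of live $j$, other than the holder, with $u\in S_j$. Put $R=\sum_{j\in J}r_j$. Draw at most one winner, choosing each $j\in J$ with probability $r_j$.
5. If $j$ wins, set $x_j\leftarrow x_j/r_j$, set the value of every other set containing $u$ to 0, and make $j$ the holder.
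6. If nobody wins, set $x_j\leftarrow0$ for all $j\in J$. If there is a holder $h$, also set $x_h\leftarrow x_h/(1-R)$.
7. Mark $u$ as processed.
8. Return a set $M$ that contains each $i$ independently with probability $x_i$.

**Intuition behind the analysis of RELAY.** A set's value grows whenever it survives a contest. Two sets whose values have already grown might be impossible to round against each other. Step 3 prevents them from meeting: the algorithm follows the holder until it loses or finishes, so every challenger still has its initial value. A surviving set wins once as a challenger and defends at most $k-1$ times. The probabilities $r_i$ balance these two sources of growth.

**Lemma 2.** *Let $R_i=\frac1k\big(1-y_i+\frac1f\big)$. Then $0<R_i<1$ and $r_i(1-R_i)^{k-1}\ge y_i/\alpha$.*

*Proof.* Since $k,f\ge2$ and $y_i\in[0,1]$, we have $0<R_i\le3/4$. Put $t=fy_i$. We use the weighted AM–GM inequality $\lambda t+1-\lambda\ge t^\lambda$, valid for $0<\lambda<1$, twice:
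$$r_i=\frac1{k(f-1)}\Big(\frac{f-1}{f}\,t+\frac1f\Big)\ge\frac{t^{(f-1)/f}}{k(f-1)},$$
$$1-R_i=\frac{k-1}{k}\Big(1+\frac{t-1}{f(k-1)}\Big)\ge\frac{k-1}{k}\,t^{1/(f(k-1))}.$$
Hence
$$r_i(1-R_i)^{k-1}\ge\frac{(k-1)^{k-1}}{k^k}\cdot\frac{t}{f-1}=\frac{y_i}{\alpha}.\qquad\square$$

The inequality in Lemma 2 has the form of the hypothesis of the clique Local Lemma of [Kolipaka *et al.*, 2012], which is a criterion for membership in Shearer's region. RELAY turns it into a sampler. The limiting constant 4 for $k=2$ is also the one in the root bound of [Heilmann and Lieb, 1972].

**Lemma 3.** RELAY *is well defined, and $0\le x_i\le1$ throughout. At Step 8, the live sets form a packing.*

*Proof.* In Step 4 we always have $R\le\frac1k\big(1+\frac1{f-1}\big)\le1$. If there is a holder $h$, then $u\in S_h$. In that case $|J|\le f-1$ and $\sum_{j\in J}y_j\le1-y_h$, so $R\le R_h<1$. Thus Steps 4–6 are well defined.

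We claim that, between iterations, every live set other than the holder is of one of two kinds:

- It is *untouched*: it has its initial value, and none of its elements has been processed.
- It is *finished*: all of its elements have been processed.

Initially all sets are untouched. A holder is released in Step 3 only when it is finished. Processing $u$ affects only sets containing $u$, and afterwards the only possible live set containing $u$ is the holder. This proves the claim.

A member of $J$ contains the unprocessed element $u$, so it is untouched. Hence a set $i$ that becomes the holder does so with value $y_i/(\alpha r_i)$. It then has at most $k-1$ unprocessed elements. At each of them, its value is set to zero or divided by a number that is at least $1-R_i$. Its value is therefore always at most
$$\frac{y_i}{\alpha\,r_i(1-R_i)^{k-1}}\le1,$$
by Lemma 2. A set that never becomes the holder has value $0$ or $y_i/\alpha\le1$.

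Finally, at most one set containing $u$ is live after $u$ is processed, and zero values remain zero. So the sets that are live at the end are pairwise disjoint. □

**Lemma 4.** *The output of* RELAY *has law $\mu_{G,y/\alpha}$.*

*Proof.* Condition on the execution up to the choice of $u$ in some iteration. Each $j\in J$ has expected new value $r_j\cdot x_j/r_j=x_j$. The holder, if there is one, has expected new value $(1-R)\cdot x_h/(1-R)=x_h$. No other value changes.

Fix a packing $T$. At most one of its sets contains $u$, so at most one factor of $x^T$ changes in this iteration. Thus $x^T$ is a martingale. If $X$ is the vector at Step 8, then
$$\Pr[T\subseteq M]=\mathbb E[X^T]=\prod_{i\in T}\frac{y_i}{\alpha}.$$
By Lemma 3, $M$ is always a packing. □

**Remark 2.** Every graph of maximum degree $\Delta\ge2$ is a conflict graph with $k=\Delta$ and $f=2$: represent each vertex by its incident edges. With $y\equiv1/2$, RELAY samples the Shearer law in linear time at density $(\Delta-1)^{\Delta-1}/\Delta^\Delta$. This is exactly the threshold of [Shearer, 1985].

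### 4.2 Negative Dependence Guarantees

In this subsection, $G$ is any graph, $x\in\mathcal R(G)$, and $M$ has law $\mu_{G,x}$.

**Lemma 5.** *$M$ satisfies NA.*

*Proof.* Expand any set function as $F(Y)=\sum_{T\subseteq Y}\widehat F(T)$. Writing $\mathbb E_G$ for expectation under $\mu_{G,x}$, equation (2) gives
$$\mathbb E_G[F]=\sum_{T\text{ independent in }G}\widehat F(T)\,x^T.\tag{4}$$

Let $G'$ be obtained from $G$ by deleting an edge $ab$. Put $W=[m]\setminus\Gamma[\{a,b\}]$, with neighborhoods taken in $G$. The new independent sets are exactly the sets $T+a+b$ with $T\subseteq W$ independent. So $Q_x(A)$ increases by $x_ax_bQ_x(A\cap W)\ge0$ if $a,b\in A$, and is otherwise unchanged. This gives the known fact that $x\in\mathcal R(G')$.

For $Y\subseteq W$, define
$$D(Y)=F(Y+a+b)-F(Y+a)-F(Y+b)+F(Y)=\sum_{T\subseteq Y}\widehat F(T+a+b).$$
By (4) and (2),
$$\mathbb E_{G'}[F]-\mathbb E_G[F]=x_ax_b\,\mathbb E_G[D(M\cap W)].\tag{5}$$

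Now let $F=\varphi\psi$, where $\varphi$ and $\psi$ are nondecreasing and depend on disjoint sets $A$ and $B$. If $a\in A$ and $b\in B$, then
$$D(Y)=\big(\varphi(Y+a)-\varphi(Y)\big)\big(\psi(Y+b)-\psi(Y)\big)\ge0.$$
Delete the edges between $A$ and $B$ one at a time, and call the final graph $H$. Applying (5) at each deletion gives $\mathbb E_G[\varphi\psi]\le\mathbb E_H[\varphi\psi]$. In $H$, the sum (4) factors as $\mathbb E_H[\varphi]\,\mathbb E_H[\psi]$. The subgraphs induced on $A$ and on $B$ have not changed, so this product equals $\mathbb E_G[\varphi]\,\mathbb E_G[\psi]$. □

**Lemma 6.** *$M$ satisfies NR.*

*Proof.* Let $T$ be independent with $x^T>0$. Given $T\subseteq M$, the set $M\setminus T$ has the unconditional law of $M\setminus\Gamma[T]$, because (2) gives both laws the same inclusion probabilities.

Write $e(A,\psi)=\mathbb E[\psi(M)\mid M\cap A=\varnothing]$ and $\psi_T(Y)=\psi(Y\setminus\Gamma[T])$. If $\psi$ ignores $A$ and $\Pr[M\cap A=T]>0$, the preceding observation gives
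$$\mathbb E[\psi(M)\mid M\cap A=T]=e(A\setminus\Gamma[T],\psi_T).\tag{6}$$

We claim that if $\psi$ is nondecreasing and ignores $A$, and $\Pr[M\cap A=\varnothing]>0$, then
$$e(A',\psi)\le e(A,\psi)\qquad\text{for all }A'\subseteq A.\tag{7}$$
We use induction on $|A|$, so it suffices to treat $A'=A-a$. The event $M\cap A'=\varnothing$ is the disjoint union of the events $M\cap A=\varnothing$ and $M\cap A=\{a\}$. If the second has probability zero, then (7) is an equality. Otherwise (6), the inequality $\psi_{\{a\}}\le\psi$ and the induction hypothesis give
$$\mathbb E[\psi(M)\mid M\cap A=\{a\}]\le e(A\setminus\Gamma[a],\psi)\le e(A',\psi).$$
So $e(A',\psi)$ is a weighted average of $e(A,\psi)$, which has positive weight, and a number that is at most $e(A',\psi)$. This proves (7).

Finally, let $T\subseteq T'$ be two values of $M\cap A$ with positive probability. Since $\psi_{T'}\le\psi_T$, inequality (7) gives
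$$e(A\setminus\Gamma[T'],\psi_{T'})\le e(A\setminus\Gamma[T'],\psi_T)\le e(A\setminus\Gamma[T],\psi_T).$$
By (6), this is NR. □

*Proof of Theorem 1.* Lemmas 4–6 give the distributional claims. Each element's list of sets is scanned a constant number of times. Each set becomes the holder at most once, and its elements can then be scanned with a single pointer. This gives the running time. □

### 4.3 RF and SRF Guarantees

*Proof of Theorem 4.* The marginals are $y^*/\alpha$. Hence the expected weight is at least $\mathrm{OPT}/\alpha$ and $\mathbb E[N_\ell]=p_\ell L/\alpha$. This gives RF with $\gamma=1$.

If $Y$ is a sum of NA variables with values in $[0,1]$, then $\Pr[|Y-\mathbb EY|\ge\delta\,\mathbb EY]\le2\exp(-\delta^2\,\mathbb EY/3)$ for $0<\delta<1$ [Dubhashi and Ranjan, 1998]. Apply this to $N_\ell/k=\sum_i(v_{i\ell}/k)Z_i$:
$$\Pr\big[|N_\ell-\mathbb EN_\ell|\ge\delta\,\mathbb EN_\ell\big]\le2\exp\Big(-\frac{\delta^2p_\ell L}{3k\alpha}\Big)\le\frac1{100c}.$$
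A union bound over the colors gives SRF. □

RELAY never reads the colors. The same tail bound therefore holds for the coverage of any fixed set of elements around its own mean, including a group that the LP did not constrain. Theorem 1 also makes available the concentration of Lipschitz functions under NR [Garbe and Vondrák, 2018] and the submodular dominance of [Qiu and Singla, 2022].

## 5 Lower Bounds

To *thin* a random set $M$, intersect it with an independent random set $K$ that contains each $i$ independently with some probability $\theta_i$. This multiplies the $i$th marginal by $\theta_i$. Thinning preserves WR: condition on $K\cap A$ and apply WR to that set. It also preserves pairwise negative correlation.

### 5.1 Necessity of Shearer's Condition

The next proof follows the induction of [Shearer, 1985] with the inequalities reversed. In the Local Lemma, $Q_x$ bounds avoidance probabilities from below. For a random independent set satisfying WR, it bounds them from above.

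**Lemma 7.** *Let $M$ be a random independent set with marginals $x$ that satisfies WR and has $\Pr[M=\varnothing]>0$. Then $Q_x(A)\ge\Pr[M\cap A=\varnothing]>0$ for all $A$.*

*Proof.* Write $P(A)=\Pr[M\cap A=\varnothing]>0$ and $Q=Q_x$. If $i\in M$, then no neighbor of $i$ is in $M$. So for $i\in A$, WR gives
$$P(A)=P(A-i)-\Pr\big[i\in M,\ M\cap(A\setminus\Gamma[i])=\varnothing\big]\le P(A-i)-x_iP(A\setminus\Gamma[i]).\tag{8}$$

We show by induction on $|A|$ that $Q(A)>0$ and that $Q(A)/Q(A-i)\ge P(A)/P(A-i)$ for all $i\in A$. The empty set has $Q=1$. For nonempty $A$, multiply the induction hypotheses along a chain from $A\setminus\Gamma[i]$ to $A-i$ to get
$$\frac{Q(A-i)}{Q(A\setminus\Gamma[i])}\ge\frac{P(A-i)}{P(A\setminus\Gamma[i])}.$$
By (1) and (8),
$$\frac{Q(A)}{Q(A-i)}=1-x_i\frac{Q(A\setminus\Gamma[i])}{Q(A-i)}\ge1-x_i\frac{P(A\setminus\Gamma[i])}{P(A-i)}\ge\frac{P(A)}{P(A-i)}>0.$$
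This completes the induction. Multiplying along a chain from $\varnothing$ to $A$ gives $Q(A)\ge P(A)$. □

*Proof of Theorem 2.* Statement 1 implies statement 2, as noted in Section 3. Given statement 2, thin with a common probability $\theta<1$. The result is empty with positive probability, so $\theta x\in\mathcal R(G)$ by Lemma 7. Letting $\theta\to1$ gives statement 3. Lemmas 1, 5 and 6 show that statement 3 implies statement 1. □

Two-coordinate processes face the same barrier, for a geometric reason.

**Lemma 8.** *Every two-coordinate process starts in $\mathcal R(G)$.*

*Proof.* Fix all coordinates except $x_a=s$ and $x_b=t$. We first show that this slice of $\mathcal R(G)$ is convex. The constraints for sets containing at most one of $a,b$ are affine in $(s,t)$. They define a convex set $C\subseteq[0,1]^2$, which we may assume is nonempty.

For $A$ containing neither $a$ nor $b$, put
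$$q_0=Q_x(A),\quad q_a=Q_x(A\setminus\Gamma[a]),\quad q_b=Q_x(A\setminus\Gamma[b]),\quad q_{ab}=Q_x(A\setminus\Gamma[\{a,b\}]).$$
These are nonnegative constants. If $a$ and $b$ are adjacent, then $Q_x(A+a+b)$ is affine. Otherwise
$$Q_x(A+a+b)=q_0-sq_a-tq_b+st\,q_{ab},$$
which is again affine if $q_{ab}=0$. If $q_{ab}>0$, its nonnegativity is equivalent to
$$(q_b-sq_{ab})(q_a-tq_{ab})\ge q_aq_b-q_0q_{ab}.$$
The two factors equal $Q_x((A\setminus\Gamma[b])+a)$ and $Q_x((A\setminus\Gamma[a])+b)$, so they are nonnegative on $C$. For every real $\kappa$, the set $\{(\xi,\eta):\xi,\eta\ge0,\ \xi\eta\ge\kappa\}$ is convex. Thus each remaining constraint defines a convex subset of $C$, and the slice is closed and convex.

The indicator vector of a packing lies in $\mathcal R(G)$, since each $Q_x(A)$ is then 0 or 1. If a step almost surely ends in $\mathcal R(G)$, then its starting point is an average of points in one slice, and so also lies in $\mathcal R(G)$. Backward induction finishes the proof. □

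**Remark 3.** RELAY can be run as a two-coordinate process. At element $u$, give each challenger the stake $\pi_j=r_j$ and the holder the stake $\pi_h=1-R$. Repeatedly merge two positive stakes, awarding their sum to one of the two sets with probability proportional to its stake, and rescale each value in proportion to its stake. When one stake $\pi$ remains, raise it to 1 with probability $\pi$ and otherwise set it to 0. This reproduces Steps 4–6, and Step 8 rounds one coordinate at a time. With Theorem 3, this makes $\alpha_{k,f}$ the exact factor for two-coordinate rounding as well.

### 5.2 A Tight Instance

The construction is a hypergraph version of the tree example in [Shearer, 1985].

*Proof of Theorem 3.* Let $H_0$ consist of one root element and no sets. To form $H_{d+1}$, take a new root and $f-1$ sets containing it. Each of these sets also contains the roots of $k-1$ fresh copies of $H_d$. All sets have size $k$ and all frequencies are at most $f$, so $y\equiv1/f$ is a fractional packing.

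*Part 1.* Choose $\beta<\beta'<\alpha_{k,f}$ and put $z=1/(f\beta')$. Suppose that every $H_d$ has a random packing with WR and marginals at least $1/(f\beta)$. Thin it to marginals $x\equiv z$. All retention probabilities are less than 1, so Lemma 7 shows that every value of $Q_x$ is positive.

Let $Q_d$ be the value of $Q_x$ on all sets of $H_d$, and let $Q_d^-$ be its value on the sets avoiding the root. A packing has at most one set through the root, so
$$Q_{d+1}^-=Q_d^{(f-1)(k-1)},\qquad Q_{d+1}=Q_{d+1}^--(f-1)z\,(Q_d^-)^{k-1}Q_d^{(f-2)(k-1)}.$$
The positive ratios $\rho_d=Q_d/Q_d^-$ therefore satisfy
$$\rho_0=1,\qquad\rho_{d+1}=1-\frac{(f-1)z}{\rho_d^{\,k-1}}.$$
The right side increases with $\rho_d$, and $\rho_1<\rho_0$. So the sequence decreases to a limit $\rho\in[0,1]$. Passing to the limit in $(1-\rho_{d+1})\rho_d^{k-1}=(f-1)z$ gives
$$\frac{f-1}{f\beta'}=(1-\rho)\rho^{k-1}\le\frac{(k-1)^{k-1}}{k^k}.$$
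This contradicts $\beta'<\alpha_{k,f}$. Hence Part 1 holds for some $H_d$ with $d\ge1$, which we now fix.

*Part 2.* If such a process existed, Lemma 8 would give $y/\beta\in\mathcal R(G)$. Theorem 2 would then contradict Part 1.

*Part 3.* Give each element $u$ its own color, and let $p_u$ be proportional to its frequency $\deg(u)$. The marginals $x$ of a feasible lottery satisfy $\sum_{i:u\in S_i}x_i=\lambda\deg(u)$ for some $\lambda$ that does not depend on $u$. Every set contains an element whose other sets, if any, lie one level lower. Induction from the leaves gives $x\equiv\lambda$. Under WR, Part 1 forces $\lambda<1/(f\beta)$, so the expected weight is less than $m/(f\beta)$.

On the other hand, the sets can be partitioned into $f$ packings. Give the $f-1$ root sets distinct labels from $[f]$. Moving downward, give the sets below each element the $f-1$ labels not used by the set above it. A uniformly random label class is a feasible lottery, so $\mathrm{OPT}\ge m/f$. □

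### 5.3 Weaker and Stronger Notions

A random set is *pairwise negatively correlated* if $\mathbb E[Z_iZ_j]\le\mathbb E[Z_i]\,\mathbb E[Z_j]$ for all $i\ne j$. It is *Rayleigh* if this remains true whenever $\Pr[M=T]$ is multiplied by $\prod_{i\in T}\lambda_i$, for arbitrary $\lambda_i>0$, and renormalized.

**Proposition 1.** *Consider roundings with a factor $\beta$ that is valid for all fractional $k$-set packings, with unrestricted frequencies.*

1. *Pairwise negative correlation requires $\beta\ge k$ for every $k\ge2$. As $k\to\infty$, it requires $\beta\ge\big(\frac{1+\sqrt2}{2}-o(1)\big)k$.*
2. *For every $k\ge2$, the Rayleigh property is impossible for any finite $\beta$.*

Part 1 uses moment conditions familiar from the realizability of point processes [Kuna *et al.*, 2007]. Part 2 reflects the known matroid-like structure of the supports of Rayleigh measures [Wagner, 2008].

*Proof.* *Part 1.* For a prime $q\ge k$, take the $q^2$ sets $\{(j,aj+b):j\in[k]\}$ with $a,b\in\mathbb F_q$, and let $y\equiv1/q$. Each set meets exactly $k(q-1)$ others, so it is disjoint from $D=(q-1)(q+1-k)$ others. The size $Y=|M|$ of a pairwise negatively correlated rounding satisfies
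$$\mathbb E[Y]=q/\beta,\qquad\mathbb E[Y(Y-1)]\le D/\beta^2.$$
The inequality $\operatorname{Var}(Y)\ge0$ gives $\beta\ge(q^2-D)/q=k-(k-1)/q$. Letting $q\to\infty$ proves the first bound.

Since $Y$ is an integer, $\mathbb E[(Y-1)(Y-2)]\ge0$. This gives $D-2q\beta+2\beta^2\ge0$. Fix $\frac12<\sigma<\frac{1+\sqrt2}2$, and suppose that $\beta\le\sigma k$ for arbitrarily large $k$. By thinning we may take $\beta=\sigma k$. By the prime number theorem, we may choose $q=(\sigma+\frac12+o(1))k$. Dividing the inequality by $k^2$ and taking the limit gives $2\sigma^2\ge(\sigma+\frac12)^2$, contrary to the choice of $\sigma$.

*Part 2.* Let $M$ be Rayleigh with positive marginals. Call two distinct indices *exclusive* if they never occur together. Suppose that $j$ is exclusive with both $i$ and $l$, where $i\ne l$. Write $P_T=\Pr[M\cap\{i,j,l\}=T]$, and reweight only $j$, by $\lambda$. Negative correlation of $Z_i$ and $Z_l$ then reads
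$$P_{\{i,l\}}\big(P_\varnothing+\lambda P_{\{j\}}\big)\le P_{\{i\}}P_{\{l\}}.$$
As $P_{\{j\}}>0$ and $\lambda$ is arbitrary, $i$ and $l$ are exclusive too. If the conflict graph is connected, it follows that $|M|\le1$. A path with $m$ edges and $y\equiv1/2$ therefore requires $\beta\ge m/2$. □

The negative correlation of [Panconesi and Srinivasan, 1997] lies between NA and pairwise negative correlation. For unrestricted frequencies and large $k$, Theorem 1 and Proposition 1 place its price between $1.2k$ and $ek$. We have not determined its exact value. By Theorem 3, improving the factor of RELAY for that notion would require a method other than two-coordinate rounding.
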